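# A Classification of Sparsifiable Graph Energies

Claude

*Autonomous unpublished manuscript*

## Abstract

A function $K:\Omega\times\Omega\to\mathbb R_{\ge0}$ on an arbitrary set $\Omega$ turns every weighted graph into an energy $\sum_{(u,v)}w_{uv}K(x_u,x_v)$. A $(1\pm\epsilon)$-sparsifier is a reweighted subgraph that preserves this energy for all $x\in\Omega^V$. Batson, Spielman and Srivastava showed that $O(n/\epsilon^2)$ edges suffice for $K(a,b)=(a-b)^2$. Khanna, Putterman and Sudan recently obtained $n\cdot\mathrm{poly}(\log^pn,\epsilon^{-p})$ edges for $K(a,b)=|a-b|^p$.

We determine exactly which functions $K$ admit sparsifiers with $n\cdot\mathrm{poly}(1/\epsilon)$ edges on all graphs. There are only two obstructions: an unbalanced $2\times2$ submatrix of $K$, and a dense graph whose edges $K$ shatters. We assume no regularity of $K$, the upper bound contains no $\log n$, and the lower bounds hold for all sparsifiers. We also show:

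1. For semialgebraic $K$ and small $\epsilon$, the worst-case size is at most $2n$, or is $\Theta(n^2)$, or equals $\min(n^2,n/\epsilon^q)$ up to $\mathrm{polylog}(1/\epsilon)$ factors for a rational $q\ge2$.
2. For $|a-b|^p$ with fixed $p\ge2$, the size is $\min(n^2,n/\epsilon^p)$ up to such factors.
3. Linear-size sparsifiability of $K$ passes to every fixed positive power of $K$.
4. The same two obstructions characterize near-linear size at fixed accuracy, and one polynomial-time sampler attains it.

The linear-size upper bounds are existential.

## 1 Introduction

A *kernel* is a function $K:\Omega\times\Omega\to\mathbb R_{\ge0}$. For a weighted directed graph $G=(V,E,w)$ and an assignment $x\in\Omega^V$, put
$$\mathcal E_w(x)=\sum_{e=(u,v)\in E}w_eK(x_u,x_v).$$
A *$(1\pm\epsilon)$-sparsifier* is a vector $\hat w\in\mathbb R_{\ge0}^E$ with $\mathcal E_{\hat w}(x)\in(1\pm\epsilon)\mathcal E_w(x)$ for all $x$. Its size is $|\mathrm{supp}(\hat w)|$. We write $\mathrm{SPR}(K,n,\epsilon)$ for the smallest size achievable on all $n$-vertex graphs. This paper studies how that quantity depends on $K$.

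### 1.1 Background

Benczúr and Karger [BK96] found sparsifiers of near-linear size for the cut kernel. Spielman and Teng [ST11] did so for $(a-b)^2$, and Batson, Spielman and Srivastava [BSS12] reached the optimal size $O(n/\epsilon^2)$ for both.

**From Cuts to Predicates.** A kernel is the same thing as a valued constraint on two variables. For $\{0,1\}$-valued kernels the classification is known. Filtser and Krauthgamer [FK17] treated $|\Omega|=2$, and Butti and Živný [BZ20] treated all finite $\Omega$. The size is $O(n/\epsilon^2)$ unless some $2\times2$ submatrix has exactly one nonzero entry, in which case it is quadratic. For real values the zero pattern no longer decides the answer. The kernel with rows $(0,0)$ and $(1,2)$ needs quadratic size [BGP25, KPS26].

**Beyond Quadratic Growth.** General results on sums of functions give near-linear size for norms and for many losses of at most quadratic growth [JLLS23, JLLS24]. Reis and Rothvoss [RR26] recently obtained linear size for $\ell_1$. For $|a-b|^p$ with $p>2$, the general methods give about $n^{p/2}$.

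Khanna, Putterman and Sudan [KPS26] broke this barrier. They bound the sparsifiability of any real-valued code by its *continuous-valued non-redundancy*, the size of the largest approximately block-diagonal family of shattered blocks. A short-cycle argument then gives size $n\cdot\mathrm{poly}(\log^pn,\epsilon^{-p})$ for $|a-b|^p$. They leave the classification of valued constraints open.

Their cycle argument uses the fact that differences of real numbers telescope, and their general theorem loses powers of $\log n$ and $1/\epsilon$. It therefore does not settle the following question.

> *Which graph energies have sparsifiers of linear size?*

### 1.2 Our Contributions

#### 1.2.1 A Classification of All Kernels

Throughout, $\gamma\in(0,1/2]$. The first parameter involves only $2\times2$ submatrices.

**Definition 1.1.** The *corner ratio* $\kappa(\gamma)$ is the least $\kappa\ge1$ such that, for both $K$ and its transpose, and all $a,a',b,b'\in\Omega$,
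$$K(a,b')<(1-\gamma)K(a,b)\quad\Longrightarrow\quad K(a,b)\le\kappa\cdot\max\{K(a',b),K(a',b')\}.$$
If there is no such $\kappa$, then $\kappa(\gamma)=\infty$.

Thus $\kappa(\gamma)$ is large when $b$ and $b'$ are both very close to some $a'$, and yet a distant $a$ can tell them apart. The second parameter plays the role of a single shattered block of [KPS26].

**Definition 1.2.** A simple bipartite graph, directed from left to right, is *$\gamma$-shattered* if there are thresholds $t_e\in[1,2]$ with the following property. For every edge set $F$ there are an assignment $x$ and a scale $\lambda>0$ such that, for each edge $e=(u,v)$,
$$K(x_u,x_v)\ge(1+\gamma)\lambda t_e\ \text{ if }e\in F,\qquad K(x_u,x_v)\le\lambda t_e\ \text{ if }e\notin F.$$
The *shattering density* $D(n,\gamma)$ is the largest ratio of edges to vertices in such a graph with at most $n$ vertices, or $1$ if that is larger.

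**Theorem 1.3.** *Let $K$ be any kernel.*

1. *$\mathrm{SPR}(K,n,\epsilon)\le n\cdot\mathrm{poly}(1/\epsilon)$ for all $n,\epsilon$ if and only if $\kappa(\gamma)$ and $\sup_nD(n,\gamma)$ are both at most $\mathrm{poly}(1/\gamma)$.*
2. *Let $1\le\beta<2$. Then $\mathrm{SPR}(K,n,\epsilon)\le n^\beta\,\mathrm{polylog}(n)$ for every fixed $\epsilon$ if and only if, for every fixed $\gamma$, $\kappa(\gamma)<\infty$ and $D(n,\gamma)\le n^{\beta-1}\mathrm{polylog}(n)$.*
3. *If $\kappa(\gamma)=\infty$, then $\mathrm{SPR}(K,n,\epsilon)=\Omega(n^2)$ for all $\epsilon\le\gamma/32$.*

Our main upper bound also covers hypergraphs. In a *$k$-instance*, each term $e$ has a weight $w_e>0$ and a set $F_e$ of at most $k$ ordered pairs of vertices. It contributes $w_eK_e(x)$ to the energy, where $K_e(x)=\max_{(u,v)\in F_e}K(x_u,x_v)$. Graphs are the case $k=1$.

**Theorem 1.4.** *Let $q\ge2$ and $A\ge1$, and suppose $\kappa(\gamma)D(n,\gamma)\le A\gamma^{-q}$ for all $\gamma$. Then every $k$-instance on $n$ vertices has a $(1\pm\epsilon)$-sparsifier of size*
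$$O\!\left(An\,\epsilon^{-q}\log^7(2kA/\epsilon)\right).$$
*The implied constant depends only on $q$ and $\kappa(1/2)$.*

If powers of $\log n$ are allowed, there is an efficient construction, and it needs the two parameters at only one accuracy.

**Theorem 1.5.** *There is a polynomial-time sampler that takes a weighted graph and an integer $\Delta\ge1$, does not see $K$, and keeps $O(n\Delta\log n)$ edges in expectation. For each $K$ and $\epsilon$, its output is a $(1\pm\epsilon)$-sparsifier with probability at least $1-1/n$, provided that*
$$\Delta\ge C\epsilon^{-2}\,\kappa(\epsilon/30)\,D(n,\epsilon/30)\log^Cn.$$
*Here $C$ depends only on $\kappa(1/2)$.*

#### 1.2.2 Applications to Semialgebraic Energies and Valued CSPs

For semialgebraic kernels the shattering density is bounded. The $2\times2$ submatrices then determine the dependence on both $n$ and $\epsilon$.

**Theorem 1.6.** *Let $\Omega\subseteq\mathbb R^d$ and $K$ be semialgebraic. Exactly one of the following holds, for all sufficiently small $\epsilon$ and with constants depending on $K$.*

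1. *$K(a,b)=g(a)+h(b)$ for some real functions $g,h$, and $\mathrm{SPR}(K,n,\epsilon)\le2n$.*
2. *$\kappa(\gamma)=\infty$ for some $\gamma$, and $\mathrm{SPR}(K,n,\epsilon)=\Theta(n^2)$.*
3. *$K$ is not of the form in item 1, $\kappa(\gamma)=\Theta(\gamma^{-q_0})$ for a rational $q_0\ge0$, and with $q=\max(2,q_0)$,*
$$\Omega\big(\min(n^2,n\epsilon^{-q})\big)\le\mathrm{SPR}(K,n,\epsilon)\le O\big(n\epsilon^{-q}\log^7(1/\epsilon)\big).$$

This includes every valued constraint on two variables over a finite domain. There, item 2 holds exactly when $K$ or its transpose has a $2\times2$ submatrix with one zero row and one nonconstant row. In item 3 we then always have $q=2$.

**Theorem 1.7.** *Fix a real $p\ge2$. For the energy $\sum_ew_e\max_{u,v\in e}|x_u-x_v|^p$, every weighted hypergraph of rank $r$ has a $(1\pm\epsilon)$-sparsifier of size $O_p(n\epsilon^{-p}\log^7(2r/\epsilon))$. For small $\epsilon$, complete bipartite graphs already need $\Omega_p(\min(n^2,n\epsilon^{-p}))$ edges.*

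For graphs this removes all logarithms of $n$ from the bound of [KPS26]. It also shows that the usual dependence $\epsilon^{-2}$ is impossible for $p>2$.

#### 1.2.3 Applications to Vector-Valued Energies

Call $K$ *linearly sparsifiable* if $\mathrm{SPR}(K,n,\epsilon)\le n\cdot\mathrm{poly}(1/\epsilon)$. Call $\phi:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ *moderate* if it is nondecreasing and, for some $q\ge1$, $\phi(ts)\le t^q\phi(s)$ for all $t\ge1$ and $s\ge0$. Positive powers, the Huber loss and $\min(s^2,1)$ are moderate.

**Theorem 1.8.** *If $K$ is linearly sparsifiable and $\phi$ is moderate, then $\phi\circ K$ is linearly sparsifiable.*

This is an analogue for sparsifiers of Matoušek's extrapolation of Poincaré inequalities [Mat97].

**Corollary 1.9.** *For $1\le p<\infty$ and moderate $\phi$, the kernel $\phi(\|a-b\|_p)$ on $\ell_p$ is linearly sparsifiable, with no dependence on the dimension. In contrast, for $p\ne2$, the Schatten $p$-distance on matrices of unbounded size needs $\Omega(n^2)$ edges at some constant accuracy.*

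### 1.3 Technical Overview

**A Hidden Metric.** A finite corner ratio forces $K$ to be comparable to a power of a metric, and to be continuous in that metric. Most vertices can then be rounded to a few representatives. The shattering density bounds the number of patterns that the representatives can produce. Combined with the spanner bundles of Koutis and Xu [KX16], this proves Theorem 1.5.

**Passing to Mixtures.** That proof pays $\log n$ for the length of spanner paths and again for naming vertices. To avoid both losses we use partial colorings, as in [RR20, RR26]. If no good partial coloring exists, then *mixtures* of assignments, bounded on every term, realize all sign patterns on many terms. We rule this out by describing any such mixture with a number of bits linear in $n$.

**Ladders.** We replace short paths by a hierarchy of landmarks, in the spirit of Thorup and Zwick [TZ05]. Where balls grow quickly, few landmarks are needed. Where they grow slowly, random clustering [CKR05] gives the two ends of an edge a common center with constant probability. The number of landmarks then decays faster than any prescribed power of the distance to them.

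**Describing a Mixture Without Names.** We sample the assignments of a mixture at random scales, much as in precision sampling [AKO11]. A landmark records only those samples in which it differs noticeably from its parent. Naming a sample would cost $\log n$ bits, so we never do it. We send only a forest telling which nearby records come from the same sample. At each level we also prune the records that have become irrelevant, which keeps this forest cheap.

## 2 Preliminaries

### 2.1 Conventions

We assume $n\ge2$ and $0<\epsilon<1$. For upper bounds we split each vertex into a left copy, used as a tail, and a right copy, used as a head. This only adds assignments. So we may assume that instances are bipartite, with at most $2n$ vertices. In Sections 3.2 and 4, the constants $C$ and $O(\cdot)$ may depend on $\kappa(1/2)$.

Both $\kappa$ and $D$ are nonincreasing in $\gamma$. Subgraphs of shattered graphs are shattered. Taking a random induced subgraph on $n$ vertices therefore gives
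$$D(s,\gamma)\le2(s/n)D(n,\gamma)\qquad(s\ge n).\tag{1}$$

Let $f(N,M)=N\ln^2(3+M/N)$, with $f(0,M)=0$. This is the perspective of a nonnegative increasing concave function. Hence it is concave, superadditive, and nondecreasing in both arguments. We also use the standard bound $\ln\binom X{\le y}\le2y\ln(3+X/y)$ for $y>0$.

### 2.2 The Metric of a Kernel

The next lemma is a bipartite form of Frink's metrization argument [Fri37].

**Lemma 2.1.** *Suppose $\kappa(1/2)<\infty$, and let $\nu=2\log_2(2\kappa(1/2))$. There is a pseudometric $d$ on the disjoint union of a left and a right copy of $\Omega$ such that, for left points $a,a'$ and right points $b,b'$:*

*(a) $d(a,b)^\nu\le K(a,b)\le(2d(a,b))^\nu$.*

*(b) If $\gamma\le1/8$, $\kappa(\gamma)<\infty$ and $d(a,a'),d(b,b')\le\tau$, then*
$$K(a,b)\le(1+3\gamma)\max\{K(a',b'),\ \kappa(\gamma)(2\tau)^\nu\}.$$

*Proof.* Give each left–right pair the length $\rho=K^{1/\nu}$, and let $d$ be the infimum of the lengths of walks. By Definition 1.1, $K(a,b)$ is at most $2\kappa(1/2)$ times the largest value of $K$ on any three-edge walk from $a$ to $b$. Applying this twice, $\rho(a,b)$ is at most twice the longest edge of any walk from $a$ to $b$ with at most five edges.

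We show by induction on the number of edges that a walk from $a$ to $b$ of length $S$ has $\rho(a,b)\le2S$. For a walk with more than five edges, choose an edge such that the parts before and after it each have length at most $S/2$. Their numbers of edges have the same parity. If that parity is even, split one edge off each nonempty part.

We obtain at most five pieces, each with an odd number of edges. Each piece is a single edge or has length at most $S/2$, so its ends satisfy $\rho\le S$. Hence $\rho(a,b)\le2S$, which proves (a).

For (b), suppose $K(a,b')<(1-\gamma)K(a,b)$. Then $b\ne b'$. If a walk from $b$ to $b'$ has length $S$, its second vertex $a''$ has $\rho(a'',b),\rho(a'',b')\le2S$. So $K(a,b)\le\kappa(\gamma)(2\tau)^\nu$. In all cases,
$$K(a,b)\le\max\{K(a,b')/(1-\gamma),\ \kappa(\gamma)(2\tau)^\nu\}.$$
Apply the transposed inequality to $K(a,b')$, and use $(1-\gamma)^{-2}\le1+3\gamma$. ∎

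### 2.3 Sauer–Shelah With a Margin

The Sauer–Shelah lemma says that a subset of $\{0,1\}^m$ with more than $\binom m{\le t}$ elements shatters a set of more than $t$ coordinates. We also need the following variant. Its proof is the disambiguation argument of Alon, Hanneke, Holzman and Moran [AHHM21].

**Lemma 2.2.** *Let $\Gamma$ be a simple bipartite graph with at most $N$ vertices and $M$ edges, whose components have at most $s$ vertices. Let $\mathcal T\subset[1,2]$ be finite. There is a family of at most $\exp(6D(s,\gamma)f(N,M|\mathcal T|))$ labelings $\chi:E(\Gamma)\times\mathcal T\to\{0,1\}$ with the following property. For every assignment $x$ and every choice of a scale $\lambda>0$ for each component, some $\chi$ in the family satisfies*
$$\chi(e,t)=0\ \text{ if }K_e(x)\le\lambda t,\qquad\chi(e,t)=1\ \text{ if }K_e(x)\ge(1+\gamma)\lambda t.$$

*Proof.* These requirements define a class $\mathcal H$ of partial labelings on at most $X=M|\mathcal T|$ points. Let $\mathrm{sh}(\mathcal H)$ count the sets of points on which $\mathcal H$ realizes every $0/1$ pattern. Such a set uses each edge at most once, and it meets each component in a $\gamma$-shattered graph. So it has at most $D(s,\gamma)N$ points. Hence
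$$\log_2\mathrm{sh}(\mathcal H)\le y:=3D(s,\gamma)N\ln(3+X/N).$$

For a given point, let $\mathcal H_0,\mathcal H_1$ be the subclasses that label it $0$ and $1$. A set counted for either subclass is counted for $\mathcal H$. A set counted for both is also counted after adding the point. Thus $\mathrm{sh}(\mathcal H_0)+\mathrm{sh}(\mathcal H_1)\le\mathrm{sh}(\mathcal H)$.

To extend a given partial labeling, scan the points in order. At each point predict the label whose subclass has the larger count. If the required label is the opposite one, output it, record the point, and pass to that subclass. Otherwise output the prediction. Each record at least halves the count, which stays positive, so there are at most $y$ records. The records determine the output, and $\ln\binom X{\le y}\le2y\ln(3+X/N)$. ∎

### 2.4 Concentration Bounds

Let $Y$ be a sum of independent variables in $[0,b]$. Bernstein's inequality gives
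$$|Y-\mathbb EY|\le\gamma\,\mathbb EY+2bt/\gamma\quad\text{with probability at least }1-2\exp(-t).\tag{2}$$
The next bound is a form of the information inequality of Russo and Zou [RZ16]. Here $H$ is Shannon entropy in nats.

**Lemma 2.3.** *Let $\sigma$ be uniform in $\{\pm1\}^m$, and let $Y$ be a discrete random vector that may depend on $\sigma$. Then $\mathbb E\langle\sigma,Y\rangle\le\sqrt{2H(Y)\,\mathbb E\|Y\|_2^2}$.*

*Proof.* Let $\pi$ be the law of $Y$, and let $\theta>0$. Then
$$\mathbb E\Big[\pi(Y)\exp\big(\theta\langle\sigma,Y\rangle-\tfrac{\theta^2}2\|Y\|_2^2\big)\Big]\le\sum_y\pi(y)\,\mathbb E\exp\big(\theta\langle\sigma,y\rangle-\tfrac{\theta^2}2\|y\|_2^2\big)\le1.$$
Apply Jensen's inequality and optimize $\theta$. ∎

## 3 Warming Up: A Characterization Up to Logarithmic Factors

### 3.1 Lower Bounds

**Lemma 3.1.** *(a) If $\kappa(\gamma)>2/\gamma$, then $\mathrm{SPR}(K,n,\gamma/32)=\Omega(\min(n^2,n\kappa(\gamma)))$.*

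*(b) If $K$ is not of the form $g(a)+h(b)$, then $\mathrm{SPR}(K,n,\epsilon)=\Omega_K(\min(n^2,n/\epsilon^2))$ for all small $\epsilon$.*

*Proof.* Use the complete bipartite graph with unit weights and $h=\lfloor n/2\rfloor$ vertices on each side. Let $\hat w$ be a sparsifier with $M$ edges. Fix $a,a',b,b'$, and put
$$\mu=|K(a,b)-K(a,b')-K(a',b)+K(a',b')|.$$
For a left set $U$ and a right set $T$, assign $a$ to $U$, $b$ to $T$, and $a',b'$ to the other left and right vertices. Take the alternating sum of the sparsifier's errors on $(U,T)$, $(U,\emptyset)$, $(\emptyset,T)$ and $(\emptyset,\emptyset)$. This gives
$$\mu\,\big|\hat w(U,T)-|U||T|\big|\le4\epsilon\,\mathcal E_{\max},\tag{3}$$
where $\mathcal E_{\max}$ is the largest of the four true energies.

(a) Let $2/\gamma\le1/\eta<\kappa(\gamma)$. After transposing and scaling $K$, we can choose the four points so that $K(a,b)=1$, $K(a,b')<1-\gamma$, and $K(a',b),K(a',b')\le\eta$. Then $\mu\ge\gamma/2$.

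Let $U$ consist of the $s=\lceil\eta h\rceil$ left vertices of smallest degree in the sparsifier. Let $T$ be the set of right vertices with no neighbor in $U$. Since $\mathcal E_{\max}\le2sh$, (3) with $\epsilon=\gamma/32$ gives $|T|\le h/2$. Hence $sM/h\ge h/2$, and so $M\ge\frac14\min(h^2,h/\eta)$.

(b) Some choice of the four points has $\mu>0$. By (3), every sign vector $\sigma$ satisfies
$$\sum_v\Big|\sum_u\sigma_u(\hat w_{uv}-1)\Big|=O_K(\epsilon h^2).$$
Khintchine's inequality then gives $\sum_v\|(\hat w_{uv}-1)_u\|_2=O_K(\epsilon h^2)$.

Put $t=2M/h$. We may assume $t\le h/4$. At least $h/2$ right vertices have degree at most $t$. For each of them, Cauchy–Schwarz gives $\sqrt t\,\|(\hat w_{uv}-1)_u\|_2\ge\sum_u\hat w_{uv}-t$. The case $\sigma=\mathbf 1$ shows that these right-hand sides sum to at least $3h^2/8-O_K(\epsilon h^2)$. Thus $t=\Omega_K(\epsilon^{-2})$. ∎

**Lemma 3.2.** *If a $\gamma$-shattered graph has $s$ vertices and $m$ edges, then $\mathrm{SPR}(K,s,\gamma/4)\ge\gamma m/7$.*

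*Proof.* Give edge $e$ the weight $1/t_e$, and let $\epsilon=\gamma/4$. Suppose a sparsifier multiplies these weights by $y_e$. Let $M$ be its size and $W=\sum_ey_e$. For a given pattern $F$, write $c_e=K_e(x)/(\lambda t_e)$.

Taking $F=\{e:y_e=0\}$ gives
$$W\ge(1-\epsilon)(1+\gamma)(m-M)\ge(1+\gamma/2)(m-M).$$
Taking $F=\{e:y_e\ge2\}$ gives $\sum_Fy_ec_e\le(1+\epsilon)(\sum_Fc_e+m)$. Hence $\sum_F(y_e-2)\le m$, and so $W\le m+2M$. The two bounds on $W$ imply $M\ge\gamma m/7$. ∎

### 3.2 Upper Bound

*Proof of Theorem 1.5.* Merge parallel edges, so that there are at most $n^2$ edges. Let $h=2\lceil\log_2(2n)\rceil$. Build a greedy spanner $H_1$ [ADDJS93] by scanning the edges in order of decreasing weight. An edge is kept unless its ends are already joined by a path of at most $h$ kept edges. The girth exceeds $h+1$, so $H_1$ has $O(n)$ edges. Delete $H_1$ and repeat to obtain $H_2,H_3,\dots$.

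The sampler keeps $H_1,\dots,H_\Delta$. For $a\ge0$, let $G_a$ be the union of the $H_t$ with $2^a\Delta<t\le2^{a+1}\Delta$. Each edge of $G_a$ is kept independently with probability $2^{-a}$, and its weight is multiplied by $2^a$. The expected size is $O(n\Delta\log n)$.

Put $\gamma=\epsilon/30$, $D=D(n,\gamma)$ and $W=2\kappa(\gamma)(4h)^\nu$. Fix $a$, an index $t\le2^a\Delta$, and an integer $i$. Let
$$E_i=\{e\in G_a:2^i\le w_e<2^{i+1}\},\qquad H=\{e\in H_t:w_e\ge2^i\}.$$
The ends of each edge of $E_i$ are joined by a path of at most $h$ edges in $H$.

Given $x$ and $\lambda>0$, call $e\in H$ *active* if $K_e(x)>\lambda/W$. Let $s(\lambda)$ be the number of active edges. If a vertex can reach an end of an active edge by at most $h$ inactive edges of $H$, attach it to the first such end in a fixed order. Among the vertices on one side that are attached to the same end, take the first as their *representative*. There are at most $4s(\lambda)$ representatives, and the active set determines all these choices.

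The values of a vertex and of its representative are within distance $\tau=2h(\lambda/W)^{1/\nu}$, and $\kappa(\gamma)(2\tau)^\nu=\lambda/2$. If an end of $e\in E_i$ is unattached, then the path of $e$ has no active edge, so $K_e(x)\le\lambda/2$. The other edges of $E_i$ map to edges of a graph on the representatives.

Apply Lemma 2.2 to that graph with $\mathcal T=\{1\}$. Let $X_\lambda\subseteq E_i$ consist of the edges whose image is labeled $1$. By Lemma 2.1(b),
$$\{e\in E_i:K_e(x)>(1+5\gamma)\lambda\}\subseteq X_\lambda\subseteq\{e\in E_i:K_e(x)>\lambda/(1+5\gamma)\}.\tag{4}$$
For a given value of $s=s(\lambda)$, there are at most $\exp(CDs\log^2n)$ possibilities for $X_\lambda$. For $s=0$ it is empty. Only polynomially many tuples $(a,t,i,s)$ are relevant. So by (2), with probability at least $1-1/n$, all these sets satisfy
$$|\hat w(X_\lambda)-w(X_\lambda)|\le\gamma\,w(X_\lambda)+C2^{a+i}D\,s(\lambda)\log^2n/\gamma.$$

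Now integrate over $\lambda$, choosing $X_\lambda$ piecewise constant. By (4), $\int w(X_\lambda)\,d\lambda$ is within a factor $1+5\gamma$ of the energy of $E_i$, and the same holds for $\hat w$. Also $\int s(\lambda)\,d\lambda=W\sum_{e\in H}K_e(x)$.

Sum over $i$, using $\sum_{i:\,2^i\le w_e}2^i\le2w_e$. Choose $t$ so that $H_t$ carries at most a $1/(2^a\Delta)$ fraction of $\mathcal E_w(x)$. The error on $G_a$ is then at most $13\gamma$ times the energy of $G_a$, plus $CDW\mathcal E_w(x)\log^2n/(\gamma\Delta)$. There are $O(\log n)$ values of $a$, so the stated bound on $\Delta$ makes the total error at most $\epsilon\mathcal E_w(x)$. ∎

## 4 Characterizing Linear-Size Sparsifiability

### 4.1 Reducing to Bounded Mixtures

We first give a criterion for deleting a constant fraction of the terms. Finding a partial coloring by maximizing a linear function follows Eldan and Singh [ES18].

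**Lemma 4.1.** *Let $\mathcal C\subseteq\mathbb R_{\ge0}^m$ and $\delta>0$. At least one of the following holds.*

*(i) Some $y\in[0,2]^m$ with at least $m/200$ zero entries satisfies $\langle y,c\rangle\in(1\pm\delta)\langle\mathbf 1,c\rangle$ for all $c\in\mathcal C$.*

*(ii) There is a set $S$ with $|S|\ge m/4$ such that every $\sigma\in\{\pm1\}^S$ admits nonnegative combinations $z^+,z^-$ of members of $\mathcal C$ with $z^\pm\le1$ and $z^+-z^-=\delta\sigma/100$ on $S$.*

*Proof.* Suppose (i) fails. By compactness, it fails for a finite subset $\mathcal C_0$. For $\sigma\in\{\pm1\}^m$, maximize $\langle\sigma,v\rangle$ subject to $v\in[-1,1]^m$ and $|\langle v,c\rangle|\le\delta\langle\mathbf 1,c\rangle$ for all $c\in\mathcal C_0$. An optimal $v$ has fewer than $m/100$ entries equal to $\pm1$. Otherwise $\mathbf 1+v$ or $\mathbf 1-v$ would satisfy (i) for $\mathcal C_0$.

Linear programming duality gives $\sigma=z^+-z^-+\mu$. Here $z^\pm$ are nonnegative combinations of members of $\mathcal C_0$, the vector $\mu$ is supported on those entries, and
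$$\delta\langle\mathbf 1,z^++z^-\rangle+\|\mu\|_1=\langle\sigma,v\rangle\le m.$$
So outside an exceptional set of at most $m/50$ coordinates, $z^+-z^-=\sigma$ and $z^\pm\le100/\delta$.

There are at most $2^{0.15m}$ exceptional sets, so one of them serves at least $2^{0.85m}$ sign vectors. These give at least $2^{0.83m}>\binom m{\le m/4}$ patterns on its complement. The Sauer–Shelah lemma provides $S$. Finally, scale $z^\pm$ by $\delta/100$. ∎

A *mixture* is a finite family of assignments $x^\omega$ with coefficients $c_\omega\ge0$. Its *profile* is $z_e=w_e\sum_\omega c_\omega K_e(x^\omega)$. It is *admissible* if $z_e\le1$ for every term of the instance. For a set $E'$ of terms, define
$$\mathrm{Rad}(E')=\mathbb E_\sigma\sup_{\text{admissible mixtures}}\ \sum_{e\in E'}\sigma_ez_e.$$

**Proposition 4.2.** *Let $\gamma_0\le1/8$ be a power of two with $\kappa(\gamma_0)<\infty$. Every bipartite $k$-instance with $m$ terms and at most $2n$ vertices has a set $E'$ of at least $m/2$ terms with*
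$$\mathrm{Rad}(E')\le C\gamma_0m+CL^{7/2}\Phi\sqrt{mn}.$$
*Here*
$$\Phi^2=\sup_{\gamma_0\le\gamma\le1/2}\gamma^2\kappa(\gamma)D(n,\gamma),\qquad L=\ln\frac{k\,\kappa(\gamma_0)(3+m/n)}{\gamma_0}.$$

In Sections 4.2 and 4.3 all weights equal $1$. We allow empty terms, whose value is $0$. Let $H_0$ be the graph formed by all pairs of all terms. Let $N\le2n$ be its number of vertices, and let $\mathrm{dist}$ be its hop distance.

### 4.2 Finding Ladders

Fix an integer $r\ge2$ with $2^{r-2}\ge(1000r)^\nu$. Put $R=10r$ and $J=\lceil\log_2(2k)\rceil$.

A *ladder* for a pair $(u,v)$ consists of vertex sequences $u=u_0,\dots,u_h$ and $v=v_0,\dots,v_h$ with $u_h=v_h$. For $j<h$, the vertex $u_j$ must be on the left and $v_j$ on the right. The *links at level $j$* are the ordered pairs $(u_j,u_{j+1})$ and $(v_j,v_{j+1})$.

**Lemma 4.3.** *There are a set $E'$ of at least $m/2$ terms and ladders for all their pairs such that:*

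*(a) $\mathrm{dist}(u_j,u_{j+1})$, $\mathrm{dist}(v_j,v_{j+1})$ and $\mathrm{dist}(u_{j+1},v_{j+1})$ are at most $R^{j+1}$ for all $j<h$.*

*(b) The ladders together use at most $2rJN2^{-(r-1)j}$ distinct links at level $j$.*

*Proof.* We construct bipartite graphs $H_j$ without isolated vertices. The graph $H_j$ will have at most $N2^{-(r-1)j}$ vertices, and the ends of each of its edges will satisfy $\mathrm{dist}\le R^j$. Balls below are taken in $H_j$. Call an edge $(u,v)$ of $H_j$ *deep* if $|B(u,2r)|\ge2^r$, and *shallow* otherwise.

Choose a maximal family of disjoint balls $B(u,2r)$ of size at least $2^r$, centered at left vertices. Fix one neighbor of each center. The left end of a deep edge is within $4r$ of a center. Its right end is within $4r+2$ of a chosen neighbor. Map each such vertex to one such point, and let $H_{j+1}$ consist of the images of the deep edges. The number of vertices drops by a factor of at least $2^{r-1}$. Each new edge has length at most $8r+3\le R$ in $H_j$.

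For a shallow edge $(u,v)$, some $0\le i<r$ has $|B(u,2i+2)|\le2|B(u,2i)|$. Order the vertices at random, and let $c_i(y)$ be the first vertex of $B(y,2i+1)$. The balls $B(u,2i+1)$ and $B(v,2i+1)$ both contain $B(u,2i)$ and both lie in $B(u,2i+2)$. So $c_i(u)=c_i(v)$ with probability at least $1/2$. With $J$ independent orders, the edge fails to find such a common center with probability at most $1/(2k)$.

Follow the images of a pair until they become shallow, and finish with a common center. Each vertex of $H_j$ starts at most $rJ+1$ links at level $j$, which gives (b). Part (a) follows from the distances above. All pairs of a given term succeed with probability at least $1/2$, so some outcome works for at least $m/2$ terms. ∎

### 4.3 Describing a Mixture

Fix $E'$ and the ladders. Let $\sigma$ be uniform in $\{\pm1\}^{E'}$. Choose an arbitrary admissible mixture for each $\sigma$, and let $z$ be its profile.

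Given $\sigma$, draw a Poisson process of points $\xi=(\omega,\lambda)$, $\lambda>0$, with intensity $c_\omega\,d\lambda$. We call its points *layers*, and write
$$K_\xi(u,v)=K(x^\omega_u,x^\omega_v)/\lambda,\qquad d_\xi(u,v)=d(x^\omega_u,x^\omega_v)/\lambda^{1/\nu}.$$
Admissibility, Lemma 2.1(a) and Minkowski's inequality give $\sum_\omega c_\omega d(x_u^\omega,x_v^\omega)^\nu\le\mathrm{dist}(u,v)^\nu$. Therefore, given $\sigma$,
$$\#\{\xi:d_\xi(u,v)>\tau\}\ \text{ is Poisson with mean at most }(\mathrm{dist}(u,v)/\tau)^\nu.\tag{5}$$

Let $\psi(t)=\min\{\max\{t-1,0\},1\}$, and define
$$Z_e=\sum_\xi\max_{(u,v)\in F_e}\psi(K_\xi(u,v)),\qquad Q_e=\#\Big\{\xi:\max_{(u,v)\in F_e}K_\xi(u,v)>\tfrac12\Big\}.$$
Since $\int_0^\infty\psi(t/\lambda)\,d\lambda=t\ln2$, we have $\mathbb E[Z_e\mid\sigma]=z_e\ln2$. Also $Z_e\le Q_e$. Given $\sigma$, the count $Q_e$ is Poisson with mean at most $2$. Put $B=k^2\kappa(\gamma_0)/\gamma_0$.

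**Lemma 4.4.** *For every power of two $\gamma\in[\gamma_0,1/8]$ there is a discrete random vector $Z^\gamma$ such that $|Z^\gamma_e-Z_e|\le8\gamma Q_e$ for all $e\in E'$, and*
$$H(Z^\gamma)\le CJ^2\kappa(\gamma)D(n,\gamma)\,f(N,Bm).$$

*Proof.* We describe messages from which a decoder computes $Z^\gamma$. The decoder knows the instance and the ladders, but not the mixture. Write $\kappa=\kappa(\gamma)$ and $\tau_j=100^{-j-1}\kappa^{-1/\nu}$.

**Slots.** A link $(y,y')$ at level $j$ is *active* in layer $\xi$ if $d_\xi(y,y')>\tau_{j+1}$. For each such link and layer, create two *slots* belonging to $\xi$:

- The *fresh* slot stands for the vertex $y$.
- The *spare* slot stands for a vertex on the side opposite to $y$ that is closest to $y'$ under $d_\xi$.

We evaluate $d_\xi$ and $K_\xi$ on slots through the vertices they stand for. The name of a slot consists of its level, its link, its type, and an index among the active layers of that link. The decoder works only with names. A name determines the side of the slot.

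**The invariant.** We process the levels from the top down. At level $j$, every ladder of height $h\ge j$ has a *list*, known to the decoder. Each entry is a pair $(\alpha,\beta)$ of a left and a right slot from the same layer, and each layer appears at most once. We maintain the following.

- If $\xi$ is listed with $(\alpha,\beta)$, then $d_\xi(\alpha,u_j)\le\tau_j$, $\ d_\xi(\beta,v_j)\le\tau_j$, and $d_\xi(u_j,v_j)>\tau_j$.
- If $\xi$ is not listed, then $d_\xi(u_j,v_j)\le20\tau_j$.

The empty list works at $j=h$. To pass from level $j+1$ to level $j$, we send three messages.

**Message 1: counts.** For each link at level $j$, send the number of its active layers in unary. The decoder now knows the names of all slots created at levels $j$ and above. Let $S_j$ be their number.

**Message 2: equalities.** A slot is *relevant* to a ladder of height $h>j$ if it occurs in the ladder's current list or was created on one of its two links at level $j$. Let $\Gamma_j$ join two slots whenever both are relevant to ladders of one term. The decoder knows $\Gamma_j$. Let $M_j$ be its number of edges.

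Send a spanning forest of the subgraph consisting of those edges of $\Gamma_j$ that join slots of the same layer. Two adjacent slots belong to the same layer exactly when the forest connects them. So the decoder can group the relevant slots of each term by layer.

Consider a ladder and a layer that is listed or is active on one of its two links. The decoder forms a *candidate* pair $(\alpha,\beta)$. It chooses $\beta$ by the first of these rules that applies, and chooses $\alpha$ symmetrically.

1. If the right link is active, use its fresh slot. Then $d_\xi(\beta,v_j)=0$.
2. If the layer is listed, use the listed right slot. Then $d_\xi(\beta,v_j)\le2\tau_{j+1}$.
3. Otherwise, use the spare slot of the left link. Here $d_\xi(v_j,u_{j+1})\le21\tau_{j+1}$. The vertex $v_j$ is on the right, so the spare slot is at least as close to $u_{j+1}$. Hence $d_\xi(\beta,v_j)\le42\tau_{j+1}$.

In every case the error is at most $\tau_j$. A layer with no candidate has $d_\xi(u_j,v_j)\le22\tau_{j+1}$, so it may be left unlisted.

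**Message 3: pruning.** The candidate pairs form a bipartite subgraph of $\Gamma_j$, each of whose components lies in one layer. Apply Lemma 2.2 with $\mathcal T=\{1\}$ and with scale $\lambda(6\tau_j)^\nu$ on the components in layer $(\omega,\lambda)$. Send the resulting labeling. The new lists consist of the candidates labeled $1$.

A retained candidate has $K_\xi(\alpha,\beta)>(6\tau_j)^\nu$. Then $d_\xi(\alpha,\beta)>3\tau_j$, and so $d_\xi(u_j,v_j)>\tau_j$. A discarded candidate has $d_\xi(\alpha,\beta)\le12\tau_j$, and so $d_\xi(u_j,v_j)\le14\tau_j$. This restores the invariant.

**The final message.** At level $0$, apply Lemma 2.2 to the graph of listed pairs. Use the scale $\lambda$ in layer $(\omega,\lambda)$ and the thresholds $\mathcal T=\{1,1+\gamma,\dots,2-\gamma\}$. Send the labeling $\chi$. For a listed pair, the decoder computes
$$\hat\psi=\gamma\sum_{t\in\mathcal T}\chi((\alpha,\beta),t).$$
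This is within $2\gamma$ of $\psi(K_\xi(\alpha,\beta))$, and it is zero if $K_\xi(\alpha,\beta)\le1$. For unlisted layers put $\hat\psi=0$. Let $Z_e^\gamma$ be the sum over layers of the largest $\hat\psi$ among the pairs of $F_e$. The decoder can compute this from the grouping given by Message 2.

An unlisted layer has $K_\xi(u,v)\le(40\tau_0)^\nu<1$, so it causes no error. For a listed layer, $\kappa(2\tau_0)^\nu\le1/2$. Lemma 2.1(b), applied in both directions, shows that $\psi(K_\xi(\alpha,\beta))$ is within $6\gamma$ of $\psi(K_\xi(u,v))$. It also shows that $K_\xi(\alpha,\beta)<1$ whenever $K_\xi(u,v)\le1/2$. Thus $|Z_e^\gamma-Z_e|\le8\gamma Q_e$.

**Entropy.** Put $\mu_j=(R^{j+1}/\tau_{j+1})^\nu=O(\kappa(1000r)^{\nu j})$. By (5), Lemma 4.3 and the choice of $r$,
$$\mathbb ES_j\le\sum_{i\ge j}4rJN2^{-(r-1)i}\mu_i\le C\kappa JN2^{-j}.$$

The invariant says that every layer listed at level $j+1$ has $d_\xi(u_{j+1},v_{j+1})>\tau_{j+1}$. So, given $\sigma$, the number of slots relevant to one ladder is at most twice a sum of three Poisson variables, each of mean at most $\mu_j$. Since $\mu_j\ge1$, this gives $\mathbb EM_j\le Cmk^2\mu_j^2$.

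Message 1 has expected length at most $C\kappa JN2^{-j}$. Every other message ranges over a finite set determined by earlier messages. The forest has at most $\exp(2f(S_j,M_j))$ possibilities. A layer has at most two slots per link, and hence $O(Jn)$ slots. By (1) and Lemma 2.2, each labeling therefore has at most $\exp(CJD(n,\gamma)f(S_j,M_j/\gamma))$ possibilities.

By concavity and monotonicity of $f$,
$$\mathbb Ef(S_j,M_j/\gamma)\le C\kappa J\,2^{-j}(1+j)^2f(N,Bm).$$
The chain rule for entropy and a summation over $j$ finish the proof. ∎

**Corollary 4.5.** *For unit weights, $\mathrm{Rad}(E')\le C\gamma_0m+CJ\log(1/\gamma_0)\,\Phi\sqrt{m\,f(N,Bm)}$.*

*Proof.* Write $Z$ as the sum of $Z^{1/8}$, the increments $Z^\gamma-Z^{2\gamma}$ for powers of two $\gamma_0\le\gamma\le1/16$, and the remainder $Z-Z^{\gamma_0}$. The remainder contributes at most $16\gamma_0m$ to $\mathbb E\langle\sigma,Z\rangle$.

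The summand at accuracy $\gamma$ has entries of absolute value at most $24\gamma Q_e$. Its entropy is at most twice the bound of Lemma 4.4. By Lemma 2.3, it contributes at most $CJ\Phi\sqrt{m\,f(N,Bm)}$. Finally, $\mathbb E\langle\sigma,Z\rangle=\ln2\cdot\mathbb E\langle\sigma,z\rangle$, and the mixtures were arbitrary. ∎

### 4.4 Handling Arbitrary Weights

*Proof of Proposition 4.2.* Give each pair in $F_e$ the length $\ell_e=w_e^{-1/\nu}$, and let $\mathrm{dist}$ now denote shortest-path distance. As before, an admissible mixture satisfies
$$\sum_\omega c_\omega d(x_u^\omega,x_v^\omega)^\nu\le\mathrm{dist}(u,v)^\nu.$$
Let $E_i=\{e:2^{i-1}<\ell_e\le2^i\}$ and $m_i=|E_i|$. Let $g$ be the least positive integer with $2k\kappa(\gamma_0)2^{(3-g)\nu}\le\gamma_0$. Then $g=O(L)$.

Choose nested sets $P_j\supseteq P_{j+1}$, for $j\in\mathbb Z$, where $P_j$ is a maximal set of vertices with pairwise distances greater than $2^j$. We turn $E_i$ into a smaller instance as follows.

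1. Delete from its terms all pairs at distance at most $2^{i-g+1}$.
2. Map each end of a remaining pair to a nearest point of $P_{i-g}$. Let $U_i$ be the set of images.
3. Among the ends on one side with the same image, choose a representative, and replace the others by it.

The new instance has $N_i\le\min(2n,2|U_i|)$ vertices.

The two ends of a remaining pair have distinct images, at distance at most $2^{i+1}$. So each point of $U_i\cap P_{i+2}$ is within $2^{i+1}$ of a point of $P_{i-g}\setminus P_{i+2}$. The balls of this radius around the points of $P_{i+2}$ are disjoint. Hence $|U_i|\le2|P_{i-g}\setminus P_{i+2}|$, and $\sum_iN_i=O(gn)$.

Let $K'_e$ be the modified term and $z'$ the modified profile. Define $Y_e(x)$ as the sum of $\kappa(\gamma_0)(2d(x_y,x_{y'}))^\nu$ over the deleted pairs $(y,y')$ of $e$ and over its replacements $y\mapsto y'$. There are at most $2k$ summands, and each has $\mathrm{dist}(y,y')\le2^{2-g}\ell_e$. So $w_e\sum_\omega c_\omega Y_e(x^\omega)\le\gamma_0$. Lemma 2.1 gives
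$$K_e\le(1+3\gamma_0)(K'_e+Y_e),\qquad K'_e\le(1+3\gamma_0)(K_e+Y_e).$$
It follows that $z'_e\le2$ and $|z_e-z'_e|\le8\gamma_0$.

After its coefficients are multiplied by $2^{-i\nu-1}$, the mixture is admissible for the modified $E_i$ with unit weights. Each $z'_e$ equals the resulting profile entry times a fixed factor in $[0,2^{\nu+1}]$. The contraction principle for Rademacher averages removes these factors at a constant cost.

Apply Corollary 4.5 to each $E_i$, and let $E'$ be the union of the selected terms. By Cauchy–Schwarz and superadditivity,
$$\sum_i\sqrt{m_if(N_i,Bm_i)}\le\sqrt{m\,f(Cgn,Bm)}\le CL^{3/2}\sqrt{mn}.$$
Since $J$ and $\log(1/\gamma_0)$ are $O(L)$, the proposition follows. ∎

### 4.5 Building the Sparsifier

*Proof of Theorem 1.4.* Constants may now also depend on $q$. Suppose the current instance has $m=tAn$ terms, where
$$t\ge t_0:=C_0\,\epsilon^{-q}\log^7(2kA/\epsilon)$$
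and $C_0$ is large. Let $\gamma_0$ be a power of two within a factor two of $(\log^7(2kAt)/t)^{1/q}$. Then $\gamma_0\le1/8$, $\Phi\le\sqrt A\,\gamma_0^{1-q/2}$ and $L=O(\log(2kAt))$. So the bound in Proposition 4.2 is $O(\gamma_0m)$, for this instance and for each of its subinstances.

Apply Lemma 4.1 to the vectors $(w_eK_e(x))_e$, with $\delta=C_1\gamma_0$. Suppose case (ii) holds. In the subinstance $S$, every set $E'\subseteq S$ then has $\mathrm{Rad}(E')\ge\delta|E'|/200$. For large $C_1$ this contradicts Proposition 4.2. Hence case (i) holds, and we delete $m/200$ terms at a multiplicative error of $1\pm\delta$.

Repeat until $t<t_0$. The values of $t$ decrease geometrically, so the errors sum to
$$O\big((\log^7(2kAt_0)/t_0)^{1/q}\big)\le\epsilon/2.$$
Their product lies in $1\pm\epsilon$. ∎

*Proof of Theorem 1.3.* Item 3 is Lemma 3.1(a). Sufficiency in items 1 and 2 follows from Theorems 1.4 and 1.5, respectively.

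For necessity in item 1, suppose $\mathrm{SPR}(K,n,\epsilon)\le Cn\epsilon^{-q}$ with $q\ge1$. Letting $n\to\infty$ in Lemma 3.1(a) gives $\kappa(\gamma)=O(\gamma^{-q})$. Lemma 3.2 gives $D(n,\gamma)=O(\gamma^{-q-1})$. Necessity in item 2 follows from item 3 and Lemma 3.2 in the same way. ∎

## 5 Applications to Semialgebraic Energies and Valued CSPs

We use the sign-pattern bound of Warren [War68], in the form given by Pollack and Roy [PR93]. It says that $M\ge N$ real polynomials of bounded degree in $N$ variables realize at most $(CM/N)^N$ sign vectors.

**Lemma 5.1.** *If $K=\rho^p$ for a semialgebraic $\rho\ge0$ and a real $p>0$, then $D(n,\gamma)=O_K(1)$, uniformly in $n$ and $\gamma$.*

*Proof.* Take a shattered graph with $s$ vertices and $m$ edges. Put $\theta=\lambda^{1/p}$. For each edge, the condition $\rho(x_u,x_v)>\theta\,t_e^{1/p}$ is a Boolean combination of $O(1)$ polynomial sign conditions of bounded degree. These involve $O(s)$ variables in total, namely $x$ and $\theta$. All $2^m$ patterns occur. So either $m=O(s)$ or $2^m\le(Cm/s)^{Cs}$, and the second case also gives $m=O(s)$. ∎

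*Proof of Theorem 1.6.* If $K(a,b)=g(a)+h(b)$, the energy depends only on the $2n$ weighted in-degrees and out-degrees. Carathéodory's theorem preserves these exactly with at most $2n$ edges. If $\kappa(\gamma)=\infty$ for some $\gamma$, apply Theorem 1.3(3).

Otherwise, $\kappa$ is a finite semialgebraic function of $\gamma$, by the Tarski–Seidenberg theorem. Its Puiseux expansion at zero gives $\kappa(\gamma)=\Theta(\gamma^{-q_0})$ for a rational $q_0\ge0$ (see [BCR98]). Theorem 1.4 and Lemma 5.1 give the upper bound. Lemma 3.1(a) gives the lower bound when $q_0>2$, and Lemma 3.1(b) gives it when $q_0\le2$. ∎

*Proof of Theorem 1.7.* Let $K(a,b)=|a-b|^p$. If $K(a,b')<(1-\gamma)K(a,b)$, then $|b-b'|\ge(\gamma/p)|a-b|$. Every $a'$ is at distance at least $|b-b'|/2$ from $b$ or from $b'$. Hence $\kappa(\gamma)\le(2p/\gamma)^p$. The choice $a=1$, $b=a'=0$, $b'=\gamma$ gives $\kappa(\gamma)\ge\gamma^{-p}$.

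A hyperedge with at most $r$ vertices is a term with at most $r^2$ pairs. Theorem 1.4 and Lemma 5.1 give the upper bound, and Lemma 3.1(a) gives the lower bound. ∎

## 6 Applications to Vector-Valued Energies

*Proof of Theorem 1.8.* Let $K'=\phi\circ K$, with parameters $\kappa'$ and $D'$. We may assume that $K$ is not identically zero. By Theorem 1.3(1), it suffices to bound $\kappa'$ and $D'$ polynomially in terms of $\kappa$, $D$ and $1/\gamma$.

Suppose $K'(a,b')<(1-\gamma)K'(a,b)$. Since $(1-\gamma/q)^q\ge1-\gamma$, we must have $K(a,b')<(1-\gamma/q)K(a,b)$. Applying $\phi$ to the conclusion of Definition 1.1 gives $\kappa'(\gamma)\le\kappa(\gamma/q)^q$.

Now take a graph that is $\gamma$-shattered by $K'$. Keep an $\Omega(\gamma)$ fraction of its edges whose thresholds lie within a factor $1+\gamma/4$ of one another. Let $F$ be a nonempty proper subset of these edges. The assignment for $F$ has $K'_e>0$ and $K'_e\ge(1+\gamma/2)K'_{e'}$ for all $e\in F$ and all kept $e'\notin F$.

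Since $(1+\gamma/(4q))^q<1+\gamma/2$, this forces $K_e>(1+\gamma/(4q))K_{e'}$. The empty and full patterns are realized by assignments that are constant on each side, with a suitable scale. So $K$ shatters the kept edges with margin $\gamma/(4q)$ and all thresholds equal to $1$. Therefore $D'(n,\gamma)=O(D(n,\gamma/(4q))/\gamma)$. ∎

*Proof of Corollary 1.9.* Theorems 1.7 and 1.8 show that $|a-b|^p$ is linearly sparsifiable for every $p\ge1$. Summing over coordinates, the same sparsifier works for $\|a-b\|_p^p$. Now apply Theorem 1.8 to the moderate function $s\mapsto\phi(s^{1/p})$.

For Schatten distances we use a standard construction with anticommuting matrices. Take a complete bipartite graph with left side $U$, and let $F$ be any set of its edges. Work in the real vector space with basis $\{0,1\}^U$. Let $X_u$ flip bit $u$. Let $Y_v$ multiply each basis vector by $-1$ raised to the sum of its bits $u$ with $(u,v)\in F$. These are symmetric involutions.

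If $(u,v)\in F$, then $X_u$ and $Y_v$ anticommute, so all singular values of $X_u-Y_v$ equal $\sqrt2$. Otherwise they commute and $X_uY_v$ has trace zero. Then half of the singular values equal $2$ and half equal $0$.

After a common normalization, the two distances are $2^{1/2}$ and $2^{1-1/p}$. These differ when $p\ne2$. So every complete bipartite graph is shattered with a margin depending only on $p$, and Lemma 3.2 applies. ∎
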